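# Penalized credible regions with Dirichlet-Laplace priors select consistently at a fixed radius and at the minimal sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized credible region method selects variables by finding a sparse point in the ellipsoid given by the posterior mean and covariance. For global-local shrinkage priors, existing theory requires $p=o(n)$ and a squared radius that grows faster than $p$. We prove selection consistency for a class of priors that includes the Dirichlet-Laplace (DL) prior, allowing $p$ to grow exponentially with $n$. The error variance and the sparsity are unknown, and no irrepresentable condition is imposed. The true model is selected simultaneously for all radii in an interval that eventually contains every positive constant. Under one further signal condition, the ellipsoid of any fixed credibility level selects it too. With the DL prior, the method attains the information-theoretic sample size with its exact constant, including cases where $n$ is of smaller order than $q\log p$, with $q$ the number of nonzero coefficients.

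## 1 Introduction

Many regression problems have far more candidate predictors than observations. We work with the linear model
$$Y=X\beta+\varepsilon,\tag{1}$$
where $Y\in\mathbb R^n$, $X$ is $n\times p$, and the errors have mean zero and unknown variance. The aim is to locate the $q$ nonzero coordinates of $\beta$. With independent Gaussian predictors, the Lasso (Tibshirani, 1996) needs about $2q\log(p-q)$ observations for this (Wainwright, 2009). The information-theoretic requirement can be much lower. Its exact constant was found by Jin et al. (2011) for fixed $q$ and by Scarlett and Cevher (2017) for a range of growing $q$, using exhaustive searches that are told the value of $q$. Gao and Aragam (2025) study the optimal order for dependent predictors.

Bayesian approaches include spike and slab priors (Narisetty and He, 2014; Castillo et al., 2015) and global-local (GL) shrinkage priors (Polson and Scott, 2010). Examples of the latter are the horseshoe (Carvalho et al., 2010), normal-gamma (Griffin and Brown, 2010) and Dirichlet-Laplace (Bhattacharya et al., 2015) priors. A GL posterior has no exact zeros, so it must be paired with a selection rule. Song and Liang (2023) show that thresholding posterior draws is consistent for $p\gg n$. They assume $q\log p=o(n)$, a flatness condition on the prior, and a minimum signal condition with a large unspecified constant.

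Bondell and Reich (2012) introduced the rule that takes a sparse point of a joint credible ellipsoid, and proved it consistent for fixed $p$ under a normal prior. Their results for $p\gg n$ concern a coordinatewise variant. Zhang and Bondell (2018) extended the joint rule to GL priors. Their selection theorem assumes $p=o(n/\log n)$, a squared radius of order $p\log n$, and squared signals at least of order $p\sqrt{\log n}/n$. Yu and Dang (2026) treat a grouped variational version, also with $p=o(n)$ and a squared radius much larger than $p$. Results on posterior probabilities do not settle the case $p\gg n$, because the rule uses the inverse of a $p\times p$ posterior covariance matrix that is close to singular.

In this paper we strengthen the selection theorem of Zhang and Bondell in three ways.

1. The dimension may be exponential in $n$, and $q\log p$ may exceed $n$.
2. The radius needs no tuning, since any fixed value works. If $q$ is small compared with $n$ times the smallest squared signal, the ordinary 95% credible ellipsoid works as well.
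3. For the DL prior, the required sample size is within a factor $1+\epsilon$ of the size below which every method fails under an independent design.

Section 2 recalls the method and Section 3 describes the priors. Section 4 gives the results on posterior moments and on selection. Section 5 shows that the conditions on the sample size and on the largest radius are sharp. Section 6 discusses limitations, and the Appendix contains the proofs.

## 2 Background

Fit (1) with a normal likelihood and a continuous prior on all $p$ coefficients. Write $\hat\beta$ and $\Sigma$ for the posterior mean and covariance, and let
$$\mathcal C(r)=\{\beta:(\beta-\hat\beta)^T\Sigma^{-1}(\beta-\hat\beta)\le r\}.\tag{2}$$
For brevity we call $r$ the radius. The $1-\alpha$ credible ellipsoid is $\mathcal C(r_\alpha)$, where $r_\alpha$ is the smallest $r$ for which $\mathcal C(r)$ has posterior probability at least $1-\alpha$.

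Bondell and Reich (2012) look for a point of $\mathcal C(r)$ with the fewest nonzero entries. For computation they use the convex relaxation
$$\tilde\beta(r)=\arg\min_{\beta\in\mathcal C(r)}\ \sum_{j=1}^p\frac{|\beta_j|}{\hat\beta_j^{2}},\tag{3}$$
in which $\hat\beta_j=0$ forces $\beta_j=0$. The Lagrangian form of (3) is a weighted Lasso. Our results cover both problems, with the exact posterior mean and the full posterior covariance.

## 3 Global-Local Shrinkage Priors for Penalized Credible Regions

### 3.1 Motivation

Under a diffuse normal prior, each null coordinate of $\hat\beta$ is about one posterior standard deviation from zero. The radius must then be at least of order $p-q$ before the ellipsoid reaches the true model.

A sharply peaked prior behaves differently. Suppose the posterior of the null coefficients is a mixture that gives weight $1-\pi$ to a distribution with mean zero. By the argument behind Cantelli's inequality, the squared Mahalanobis distance from its mean to the origin is at most $\pi/(1-\pi)$, in any dimension. This suggests that even a very small ellipsoid meets the true model. It remains to show that $\pi$ is small, that the signals stay away from zero, and that (3) finds the right point.

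### 3.2 A Class Containing the Dirichlet-Laplace Prior

We consider priors of the form
$$\beta_j=\sigma\eta_j,\qquad \eta_j\mid v_j\sim\mathcal N(0,v_j),\qquad v_j\sim G_n,\qquad \sigma^2\sim \mathrm{IG}(\gamma_1,\gamma_2).\tag{4}$$
The pairs $(\eta_j,v_j)$ are i.i.d. and independent of $\sigma$, the law $G_n$ is on $(0,\infty)$, and $\gamma_1,\gamma_2>0$ are fixed. Let $g=g_n$ be the density of $\eta_j$. We say that the prior has *index* $\ell=\ell_n$ if $\log n=O(\ell)$ and the following hold for some constants $C,\rho>0$ and all large $n$.

- **(P1)** $g(x/2)\le Cg(x)$ for $0<x\le1$, and $E\eta_1^4\le C$.
- **(P2)** $xg(x)\ge e^{-\ell}/C$ for $n^{-1/2}\le x\le1$.
- **(P3)** $p\Pr(|\eta_1|>t_n)\le e^{-\rho\ell}$, where $t_n=e^{-\ell}/(np)$.

Thus $\ell$ is the prior cost, on the log scale, of one nonzero coefficient. Conditions (P2) and (P3) are modelled on the thickness and concentration conditions of Song and Liang (2023).

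The DL prior for regression (Zhang and Bondell, 2018) takes
$$\eta_j\mid\phi,\tau\sim \mathrm{DE}(\phi_j\tau),\qquad \phi\sim\mathrm{Dir}(a,\dots,a),\qquad \tau\sim\mathrm{Ga}(pa,1/2),\tag{5}$$
where $\mathrm{DE}(s)$ is the Laplace law with scale $s$. The products $\phi_j\tau$ are i.i.d. $\mathrm{Ga}(a,1/2)$, so (5) has the form (4).

## 4 Asymptotic Theory

Let $b$ be the true coefficient vector, $S$ its support, $N$ the complement of $S$, $q=|S|$, and $b_{\min}=\min_{j\in S}|b_j|$. All of these may depend on $n$. The true error variance $\sigma_0^2>0$ and a number $d>0$ are fixed. For $M\subseteq S$ put
$$D_M=\frac n2\log\Big(1+\frac{d\,\|b_M\|^2}{\sigma_0^2}\Big).\tag{6}$$
We use the following assumptions.

- **(A1)** One of these two settings holds.
  - **(a)** $X$ is fixed, the errors are i.i.d. $\mathcal N(0,\sigma_0^2)$, and $\max_j\|X_j\|^2=O(n)$. For some $\bar q$ with $\bar q/q\to\infty$, we have $\lambda_{\min}(X_U^TX_U/n)\ge d$ whenever $U\supseteq S$ and $|U|\le\bar q$.
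  - **(b)** The rows of $X$ are i.i.d. $\mathcal N(0,\Omega)$, with $\max_j\Omega_{jj}=O(1)$ and $\lambda_{\min}(\Omega)\ge d$. The errors are independent of $X$ and i.i.d. from a fixed law with mean zero and variance $\sigma_0^2$.
- **(A2)** $1\le q=o(n)$ and $\max_j|b_j|=O(1)$.
- **(A3)** $\sum_{j\in S}b_j^{-2}=o(n\ell)$.
- **(A4)** For some fixed $\epsilon>0$, $D_M\ge(1+\epsilon)|M|\ell$ for all $M\subseteq S$.

Assumption (A1) does not bound the largest eigenvalue, so equicorrelated predictors are allowed. Assumption (A3) replaces two conditions of Zhang and Bondell, namely $\sum_S|b_j|^{-1}=O(\sqrt{n/p})$ and $\sum_Sb_j^{-2}=O\{n/(p\sqrt{\log n})\}$. When $q\ell=o(n)$, (A4) follows from
$$b_{\min}^2\ge2(1+2\epsilon)\sigma_0^2\,\ell/(nd).$$
However, (A4) can also hold when $q\ell\gg n$.

### 4.1 Posterior Mean and Covariance

**Theorem 1.** *Let the prior (4) have index $\ell$, and assume (A1)–(A4).*

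*(a) There is a constant $c_0>0$ such that, with probability tending to one,*
$$\hat\beta_N^T(\Sigma_{NN})^{-1}\hat\beta_N\le e^{-c_0\ell},\qquad \max_{k\in N}\ n\hat\beta_k^4\,(\Sigma^{-1})_{kk}\le e^{-c_0\ell}.$$

*(b) We have $\max_{j\in S}|\hat\beta_j/b_j-1|=o_P(1)$ and $\lambda_{\max}(\Sigma_{SS})\le\{1+o_P(1)\}\sigma_0^2/(nd)$.*

The first quantity in (a) is the smallest radius at which the ellipsoid meets the true model. The second controls the optimality conditions for (3) and takes the place of an irrepresentable condition.

### 4.2 Selection Consistency

Our main result is the following.

**Theorem 2.** *Let the prior (4) have index $\ell$, and assume (A1)–(A4). There is a constant $c_1>0$ such that, for each fixed $\epsilon'\in(0,1)$, the following holds with probability tending to one. Simultaneously for all $r$ with*
$$e^{-c_1\ell}\ \le\ r\ \le\ (1-\epsilon')\,\frac{nd\,b_{\min}^2}{\sigma_0^2},\tag{7}$$
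*problem (3) has a unique solution, $\operatorname{sign}\tilde\beta(r)=\operatorname{sign}b$, and every sparsest point of $\mathcal C(r)$ has support $S$.*

By (A4), the upper limit in (7) is at least $2(1-\epsilon')\ell$, which diverges. Hence every fixed radius, such as $r=1$, is consistent. The statement is simultaneous in $r$, so it also covers radii chosen from the data.

**Theorem 3.** *In the setting of Theorem 2, suppose also that $q=o(nb_{\min}^2)$. For every fixed $\alpha\in(0,1)$, the radius $r_\alpha$ satisfies (7) with probability tending to one. Hence the $1-\alpha$ credible ellipsoid selects consistently.*

By contrast, the theorem of Bondell and Reich (2012) needs a credibility level that tends to one. The extra condition in Theorem 3 is automatic if $b_{\min}$ is bounded away from zero. It also follows from the signal conditions of Zhang and Bondell.

**Corollary 1.** *If $a\le\min(p^{-1-s},n^{-s})$ for a fixed $s>0$, the DL prior (5) has index $\ell=\log(1/a)$, and Theorems 1–3 apply to it. The same holds for the normal-gamma prior with $G_n=\mathrm{Ga}(a,1/2)$.*

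## 5 Tuning the Hyperparameter and the Radius

Assumption (A4) is weakest when $\ell$ is small, which suggests taking $a$ slightly below $1/p$. To first order, no method can improve on this choice. Define
$$n^*=\max_{\emptyset\ne M\subseteq S}\ \frac{2|M|\log p}{\log(1+d\|b_M\|^2/\sigma_0^2)}.\tag{8}$$

**Theorem 4.** *Suppose that $\log n=O(\log p)$, that $q\le p/2$, and that (A2) and (A3) hold with $\ell=\log p$. Fix $\epsilon\in(0,1)$.*

*(a) Assume (A1) and $n\ge(1+\epsilon)n^*$. Under the DL prior with $a=p^{-1-\epsilon/2}$, we have $P\{\operatorname{sign}\tilde\beta(r)=\operatorname{sign}b\}\to1$ for every fixed $r>0$.*

*(b) Assume (A1)(b) with $\Omega=dI$ and normal errors, and let $n\le(1-\epsilon)n^*$. For any selection rule, the probability of recovering the support, minimized over permutations of the coordinates of $b$, tends to zero.*

The quantity (8) is due to Jin et al. (2011). Part (b) applies the converse argument of Scarlett and Cevher (2017), and we include it only to certify sharpness. The new statement is (a), in which the rule knows none of $q$, $\sigma_0$, $b_{\min}$ and $\Omega$.

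For example, take a Gaussian design with $d=\sigma_0=1$, let $q\sim\sqrt n$ coefficients equal $\pm1$, and let $\log p\sim\frac15\sqrt n\log n$. Then $n^*\sim0.8n$, whereas $q\log p\sim\frac15n\log n$. By Theorem 3, the 95% credible ellipsoid with $a=p^{-1.1}$ recovers the model.

The upper limit on the radius is sharp as well.

**Theorem 5.** *In the setting of Theorem 2 with a fixed design, let $S=\{1\}$ and $\|X_1\|^2=nd$. With probability tending to one, $\tilde\beta(r)=0$ for all $r\ge(1+\epsilon')nd\,b_1^2/\sigma_0^2$.*

This shows that Corollary 1 in the arXiv version of Zhang and Bondell needs an additional condition. Take $X^TX=nI$, $p=\lfloor\sqrt n\rfloor$, $q=1$, $b_1^2=p\sqrt{\log n}/n$ and $a=1/(pn\log n)$. Their assumptions hold, but their radius $p\log n$ selects the empty model. If their radius is also required to obey the upper limit in (7), their corollary, for normal errors, becomes a special case of Theorem 2.

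## 6 Discussion

With a DL prior, the penalized credible region rule is consistent for $p\gg n$, over a wide range of radii, and at the smallest possible sample size.

The results have four limitations.

- For fixed designs we assume normal errors. Zhang and Bondell state a finite variance assumption, although their proofs use normal distribution theory. We obtain finite variance errors only for Gaussian designs.
- Assumption (A3) allows only $o(\ell^2)$ coefficients of the critical order $\sqrt{\ell/n}$. Our optimality claim is restricted to such signals.
- The moment condition in (P1) excludes the horseshoe.
- We use exact posterior moments and make no claim about the cost of approximating them by Markov chain Monte Carlo.

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Bhattacharya, A., Pati, D., Pillai, N. S. and Dunson, D. B. (2015). Dirichlet–Laplace priors for optimal shrinkage. *J. Amer. Statist. Assoc.* 110, 1479–1490.

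Bondell, H. D. and Reich, B. J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. *J. Amer. Statist. Assoc.* 107, 1610–1624.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97, 465–480.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43, 1986–2018.

Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27, 603–620.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* 11, 3–18.

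Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Griffin, J. E. and Brown, P. J. (2010). Inference with normal-gamma prior distributions in regression problems. *Bayesian Anal.* 5, 171–188.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53, 217–288.

Jin, Y., Kim, Y.-H. and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Trans. Inform. Theory* 57, 7877–7892.

Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *Ann. Statist.* 42, 789–817.

Polson, N. G. and Scott, J. G. (2010). Shrink globally, act locally: sparse Bayesian regularization and prediction. *Bayesian Statistics* 9, 501–538.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory* 63, 593–620.

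Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* 66, 409–442.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* 58, 267–288.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Yu, W. and Dang, K.-D. (2026). Variational approximate penalized credible regions for Bayesian grouped regression. arXiv:2601.16585.

Zhang, Y. and Bondell, H. D. (2018). Variable selection via penalized credible regions with Dirichlet–Laplace global-local shrinkage priors. *Bayesian Anal.* 13, 823–844. arXiv:1602.01160.

## Appendix: Proofs

Rescaling $Y$ and $\gamma_2$ lets us take $\sigma_0=1$. All statements are for large $n$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change between occurrences. They may depend on the fixed numbers $\delta$ and $K$ below, but not on $n$ or on any index or index set. Subvectors are padded with zeros where needed, $\mathbb R^U$ is the space of vectors supported in $U$, and $\Pi$ is the posterior.

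The likelihood is at most $(2\pi\sigma^2)^{-n/2}$ and $E\eta_1^2<\infty$, so $\Sigma$ exists. It is positive definite because $\Pi$ has a density.

We use three published facts.

**(F1)** Let $s_{\min}$ be the smallest singular value of an $n\times k$ standard Gaussian matrix with $k\le n/2$. For $t>0$,
$$P(s_{\min}\le\sqrt n-\sqrt k-t)\le e^{-t^2/2},\qquad P(s_{\min}\le t\sqrt n)\le(2et)^{n/2}.$$
The first bound is in Davidson and Szarek (2001, Theorem II.13). The second follows from Chen and Dongarra (2005), in the form given by Halko et al. (2011, Proposition A.3).

**(F2)** Let $P$ project onto a uniformly random $f$-dimensional subspace of $\mathbb R^k$, with $f\le k-2$, and let $A$ be a fixed $k\times2$ matrix with orthonormal columns. Then $\det\{A^T(I-P)A\}$ has Wilks' distribution. This is the law of a product of independent $\mathrm{Beta}\{(k-f-i+1)/2,\,f/2\}$ variables, $i=1,2$ (Anderson, 2003, Section 8.4).

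**(F3)** Suppose a density is proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq A\succ0$ there. Then $\operatorname{Var}(\psi)\le E(\nabla\psi^TA^{-1}\nabla\psi)$ for smooth $\psi$ (Brascamp and Lieb, 1976).

**Lemma 1.** *For a prior of index $\ell$, we have $\log p\le\ell$. For fixed $x_0$ and $0<|x|\le x_0$,*
$$E(v_1^{-1}\mid\eta_1=x)\le Cx^{-2},\qquad|(\log g)'(x)|\le C|x|^{-1},\qquad(\log g)''(x)\le Cx^{-2}.\tag{9}$$
*Consequently $g(x)\le g(sx)\le s^{-C}g(x)$ for $0<s\le1$. Moreover, for all $y$,*
$$\log g(y)\ge\log g(x)-\tfrac12E(v_1^{-1}\mid\eta_1=x)(y^2-x^2).\tag{10}$$

*Proof.* Integrating (P2) gives $\Pr(|\eta_1|>t_n)\ge e^{-\ell}$, so (P3) gives $p\le e^\ell$. Next,
$$g(y)/g(x)=E[\exp\{-(y^2-x^2)/(2v_1)\}\mid x].$$
Jensen's inequality gives (10). Taking $y=x/2$ and using (P1) bounds $E\{(x^2/v_1)^i\mid x\}$ for $i=1,2$ and $|x|\le1$. The bounds extend to $|x|\le x_0$, because $E(v_1^{-i}\mid x)$ decreases in $|x|$ by monotone likelihood ratio. Finally, $(\log g)'(x)=-xE(v_1^{-1}\mid x)$ and $(\log g)''(x)\le x^2E(v_1^{-2}\mid x)$. ∎

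Put $h=1+\sum_{j\in S}(nb_j^2)^{-1}$. Assumptions (A2)–(A4) give
$$h=o(\ell),\qquad \ell=O(n),\qquad ndb_{\min}^2\ge2\ell.$$

**Lemma 2.** *For each fixed $s>0$, $\sum_{\emptyset\ne M\subseteq S}e^{-sD_M}\to0$. For each fixed $C$, $\sum_{j\in M}\log(Cnb_j^2)=o(D_M)$ uniformly over nonempty $M\subseteq S$.*

*Proof.* Since $D_M\ge cn\min(1,\|b_M\|^2)$, the first sum is at most $2^qe^{-cn}+\prod_{j\in S}(1+e^{-cnb_j^2})-1$. This tends to zero, because $q=o(n)$ and
$$\sum_{j\in S}e^{-cnb_j^2}\le h\sup_{y\ge2\ell/d}ye^{-cy}\to0.$$
For the second claim let $m=|M|$, and note that $d\|b_M\|^2\le(2D_M/n)e^{2D_M/n}$. By concavity the sum is at most $m\log(CD_M/m)+2mD_M/n$. This is $o(D_M)$, since $D_M/m\ge\ell\to\infty$ and $m=o(n)$. ∎

The next lemma concerns least squares only. Let $\bar\beta$ be the least squares estimator supported on $S$, and let RSS be its residual sum of squares. Define $\nu=n+2\gamma_1-1$ and
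$$R(\beta)=\|Y-X\beta\|^2+2\gamma_2,\qquad R_0=R(\bar\beta),$$
$$\Phi(\beta)=\frac\nu2\log\frac{R(\beta)}{R_0},\qquad Q(\beta)=n\log(1+\|\beta-\bar\beta\|^2).$$

Fix a positive integer $K$ and $\delta\in(0,1/30]$. A *pair* $(M,F)$ consists of $M\subseteq S$ and $F\subseteq N$ with $f=|F|\le Kq$. For a pair put $H=D_M+f\ell$ and
$$\mathcal B_{M,F}=\{\beta\in\mathbb R^{S\cup F}:\ \beta_j/b_j\le\delta\text{ for all }j\in M\}.$$
We write $\sum'$ for a sum over all pairs other than $(\emptyset,\emptyset)$.

**Lemma 3.** *There are random variables $T=T_{M,F}\ge0$, with $T_{\emptyset,\emptyset}=0$, such that the following hold w.h.p.*

*(i) $R_0/n=1+o(1)$, $\max_{j\in S}|\bar\beta_j/b_j-1|=o(1)$, $\lambda_{\min}(X_S^TX_S)\ge\{1-o(1)\}nd$, and $cn\le\|X_j\|^2\le Cn$ for all $j$. The constants here do not depend on $K$.*

*(ii) $\sum'p^{-f}e^{T-\delta H}\le1$. In particular $T\le2H$.*

*(iii) For every pair and every $\beta\in\mathcal B_{M,F}$, we have $\Phi(\beta)\ge-2f\ell$ and*
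$$\Phi(\beta)\ge D_M-T-16\delta H+cQ(\beta).\tag{11}$$

*Proof.* Under (A1)(b) we condition on $\varepsilon$, for which $\|\varepsilon\|^2/n\to1$ in probability.

*Step 1: part (i).* We claim that w.h.p., for all $F$ with $f\le Kq$,
$$\lambda_{\min}(X_{S\cup F}^TX_{S\cup F})\ge cn\,e^{-8f\ell/n}.\tag{12}$$
Under (A1)(a) this is assumed. Under (A1)(b), apply (F1) with $t=e^{-4f\ell/n}/(4e)$. The failure probabilities sum to at most $2^{-n/2}\sum_fp^fe^{-2f\ell}\to0$.

The column bounds follow from (12), chi-squared tails and $\log p\le\ell=O(n)$. The bound on $X_S^TX_S$ follows from (A1)(a) or (F1). Also $R_0/n\to1$ in probability, because $q=o(n)$.

For $j\in S$ we have $\bar\beta_j-b_j=x^T\varepsilon/\|x\|^2$, where $x$ is the residual of $X_j$ on the other columns of $X_S$. Under (A1)(a), $\|x\|^2\ge nd$. Under (A1)(b), given those columns, $x$ is isotropic Gaussian in $n-q+1$ dimensions with variance at least $d$. In both cases, for fixed $s>0$,
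$$P(|\bar\beta_j-b_j|>s|b_j|)\le2e^{-cnb_j^2}+e^{-cn}.$$
These bounds sum to $o(1)$ by Lemma 2.

*Step 2: the basic inequality.* We construct $\lambda=\lambda_{M,F}\in(0,1]$ such that w.h.p., for all pairs and all $\beta\in\mathcal B_{M,F}$,
$$R(\beta)\ge\lambda\Big[R_0+\big\{(1-2\delta)\sqrt{nd}\,\|b_M\|-\delta\sqrt H\big\}_+^2\Big].\tag{13}$$
Each $\lambda$ will be distributed as a product of at most three independent beta variables, with first parameters $\{1+o(1)\}n/2$ and second parameters at most $f+1$. A second parameter of zero means the constant 1.

For $M=\emptyset$, let $\lambda$ be the residual sum of squares of the model $S\cup F$ divided by RSS. It has the $\mathrm{Beta}\{(n-q-f)/2,f/2\}$ law in both settings. Now let $M\neq\emptyset$.

*Fixed design.* For $U\supseteq S$ with $|U|\le\bar q$, put
$$u_U=\sqrt{nd}\,X_U(X_U^TX_U)^{-1}b_M/\|b_M\|.$$
Then $\|u_U\|\le1$. If $U\subseteq U'$, then $u_U$ is the projection of $u_{U'}$ on the column space of $X_U$. Hence $\|u_{U'}-u_U\|^2=\|u_{U'}\|^2-\|u_U\|^2$.

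We choose $U$ by an energy increment argument. Let $\vartheta=(q/\bar q)^{1/2}\to0$. Starting from $U=S$, add at most $Kq$ indices whenever this can increase $\|u_U\|^2$ by more than $\vartheta$. The process stops within $1/\vartheta$ steps, so every set involved has size at most $q+Kq(1+1/\vartheta)\le\bar q$. The final set $U$ is nonrandom, and $\|u_{U\cup F}-u_U\|^2\le\vartheta$ for every $F$ with $f\le Kq$.

Set $u=u_{U\cup F}$. Then
$$P(|u_U^T\varepsilon|>\tfrac\delta2\sqrt{D_M})\le2e^{-\delta^2D_M/8},\qquad P\{|(u-u_U)^T\varepsilon|>\tfrac\delta2\sqrt H\}\le2e^{-2H}.$$
Sum the first bound over $M$ and the second over pairs with $M\ne\emptyset$. By Lemma 2 and $p\le e^\ell$, w.h.p. $|u^T\varepsilon|\le\delta\sqrt H$ for all these pairs. For $\beta\in\mathcal B_{M,F}$ it follows that
$$u^T(Y-X\beta)=u^T\varepsilon+\sqrt{nd}\,\frac{b_M^T(b-\beta)}{\|b_M\|}\ge(1-\delta)\sqrt{nd}\,\|b_M\|-\delta\sqrt H.$$

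Let $P$ project onto the span of $u$ and the columns of $X_{S\cup F}$, and put $\lambda=\|(I-P)\varepsilon\|^2/\mathrm{RSS}$. This has the $\mathrm{Beta}\{(n-q-f')/2,f'/2\}$ law for some $f'\le f+1$. Since $\|Y-X\beta\|^2\ge\lambda\,\mathrm{RSS}+\{u^T(Y-X\beta)\}^2$, inequality (13) holds.

*Gaussian design.* Write $X=Z\Omega^{1/2}$ with $Z$ standard Gaussian, and put
$$u=\frac{\Omega^{-1/2}b_M}{\|\Omega^{-1/2}b_M\|},\qquad\mathcal V_F=(I-uu^T)\Omega^{1/2}\mathbb R^{S\cup F}.$$
For $\beta\in\mathcal B_{M,F}$ we have $Y-X\beta\in\varepsilon+tZu+Z\mathcal V_F$, where
$$t=u^T\Omega^{1/2}(b-\beta)\ge(1-\delta)\sqrt d\,\|b_M\|.$$

Let $\varepsilon'$ and $z'$ be the projections of $\varepsilon$ and $Zu$ on $(Z\mathcal V_\emptyset)^\perp$. The space $\mathcal V_F\cap\mathcal V_\emptyset^\perp$ is orthogonal to $u$ and to $\mathcal V_\emptyset$, and has dimension at most $f$. Condition on the restriction of $Z$ to $\mathcal V_\emptyset+\mathbb Ru$. Then $Z\mathcal V_F\cap(Z\mathcal V_\emptyset)^\perp$ is a uniformly random subspace of $(Z\mathcal V_\emptyset)^\perp$. Let $\lambda_2$ be the determinant in (F2) for this subspace and the plane spanned by $\varepsilon'$ and $z'$. The matrix in (F2) has eigenvalues in $[0,1]$, so its smallest eigenvalue is at least $\lambda_2$. Therefore
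$$\|Y-X\beta\|^2\ge\lambda_2\|\varepsilon'+tz'\|^2=\lambda_2\Big\{\lambda_1\mathrm{RSS}+\Big(t\|z'\|+\frac{z'^T\varepsilon}{\|z'\|}\Big)^2\Big\}.$$
Here $\lambda_1\mathrm{RSS}$ is the squared distance from $\varepsilon$ to $Z(\mathcal V_\emptyset+\mathbb Ru)$. That space is spanned by the columns of $X_S$ and at most one further independent Gaussian vector. So $\lambda_1$ is either 1 or $\mathrm{Beta}\{(n-q-1)/2,1/2\}$, and it is independent of $\lambda_2$.

Finally, $Zu$ is independent of $Z\mathcal V_\emptyset$. Hence $\|z'\|\ge(1-\delta)\sqrt n$ and $|z'^T\varepsilon|\le\frac\delta2\sqrt{nD_M}$, except with probability at most $e^{-cn}+2e^{-cD_M}$. These probabilities sum over $M$ to $o(1)$. This proves (13) with $\lambda=\lambda_1\lambda_2$.

*Step 3: part (ii).* Put $T=-(\nu/2)\log\lambda$. For an integer $k$ and $0<x<\alpha$, the moment of order $-x$ of $\mathrm{Beta}(\alpha,k)$ is
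$$\prod_{i=0}^{k-1}\frac{\alpha+i}{\alpha+i-x}\le(1-x/\alpha)^{-k}.$$
Lowering the second parameter lowers this moment. With $s=1-\delta/4$ we obtain $Ee^{sT}\le C^{f+1}$. We now take a fractional moment of the sum, as in Gallager (1965):
$$E\Big({\sum}'p^{-f}e^{T-\delta H}\Big)^s\le{\sum}'C^{f+1}p^{-sf}e^{-s\delta H}\le\sum_{(M,f)\ne(\emptyset,0)}C^{f+1}e^{-\delta(D_M+f\ell)/4}\to0.$$
This uses $p\le e^\ell$, Lemma 2, and the fact that there are at most $p^f$ sets of size $f$. Markov's inequality gives (ii).

*Step 4: part (iii).* By (13) with $M=\emptyset$, we have $\Phi\ge-T_{\emptyset,F}\ge-2f\ell$ on $\mathbb R^{S\cup F}$.

The function $\chi(y)=\{(n/2)\log(1+y^2/n)\}^{1/2}$ is increasing and 1-Lipschitz on $[0,\infty)$. It satisfies $\chi(sy)\ge s\chi(y)$ for $0\le s\le1$, and $\chi(\sqrt{nd}\|b_M\|)^2=D_M$. So (13) and (i) give
$$\Phi(\beta)+T\ge(1-\delta)(\sqrt{D_M}-3\delta\sqrt H)_+^2\ge D_M-7\delta H.\tag{14}$$

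For a second bound, let $\beta^F$ minimize $R$ on $\mathbb R^{S\cup F}$, and put $\lambda'=R(\beta^F)/R_0\ge e^{-4f\ell/\nu}$. Then
$$\|X(\beta-\bar\beta)\|^2\le2\|X(\beta-\beta^F)\|^2+2(1-\lambda')R_0.$$
With $x=\|X(\beta-\bar\beta)\|^2/(2R_0)$, this gives
$$R(\beta)/R_0\ge\lambda'+(x-1+\lambda')_+\ge\lambda'^2(1+x).$$
Together with (12), we get $\Phi(\beta)\ge cQ(\beta)-9f\ell$. Averaging this bound and (14), with weights $\delta$ and $1-\delta$, proves (11). ∎

We now turn to the posterior, in the coordinates $\omega=1/\sigma$ and $\eta=\omega\beta$. To each parameter value attach the sets
$$M=\{j\in S:\beta_j/b_j\le\delta\},\qquad F=\{k\in N:|\eta_k|>t_n\}.$$
Put $\theta=\eta_S-\omega\bar\beta_S$ and
$$\mathcal G=\{M=F=\emptyset,\ |\omega-1|\le\delta,\ \|X_S\theta\|^2\le n\}.$$
For a unit vector $u\in\mathbb R^p$, let $W_u=(1+\omega^2)[1+n\{u^T(\beta-\bar\beta)\}^2]$.

**Lemma 4.** *Fix $0<\delta\le\frac1{30}\min\{\rho,\epsilon/(1+\epsilon)\}$. W.h.p., for all unit vectors $u$,*
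$$E_\Pi(W_u1_{\mathcal G^c})\le e^{-c\ell},\qquad E_\Pi(W_u\mid\mathcal G)\le Ch.$$

*Proof.* We work on the event of Lemma 3, with $K$ to be chosen in Step 2. The posterior density of $(\eta,\omega)$ is $\mathcal Z^{-1}e^{-J(\beta,\omega)}\prod_jg(\eta_j)$, where
$$J(\beta,\omega)=\Phi(\beta)+\tfrac\nu2\varphi\{\omega^2R(\beta)/\nu\},\qquad\varphi(x)=x-1-\log x\ge0.$$
Up to an additive constant, $J$ equals $-\nu\log\omega+\omega^2R(\beta)/2$.

Let $\beta'$ be $\beta$ with the coordinates in $N\setminus F$ set to zero. Then $\|\omega X(\beta-\beta')\|\le\zeta:=Ce^{-\ell}/\sqrt n$, so
$$|\omega^2R(\beta)-\omega^2R(\beta')|\le2\zeta\omega\sqrt{R(\beta')}+\zeta^2\le\omega^2R(\beta')/n+o(1).$$
With $\kappa=(1-1/n)^{1/2}$, this implies
$$J(\beta,\omega)\ge J(\beta',\kappa\omega)-C.\tag{15}$$
If $F=\emptyset$, $|\omega-1|\le\delta$ and $\|X_S\theta\|^2\le n$, it also implies
$$J(\beta,\omega)=J(\bar\beta,\omega)+\tfrac12\|X_S\theta\|^2+O(e^{-\ell}).\tag{16}$$

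For $U\subseteq S$ let $\Gamma_U=(2\pi)^{|U|/2}\det(X_U^TX_U)^{-1/2}$, with $\Gamma_\emptyset=1$, and write $\bar M=S\setminus M$. We have $\det(X_S^TX_S)\le\det(X_{\bar M}^TX_{\bar M})\prod_{j\in M}\|X_j\|^2$. Hence (P2) and Lemmas 1 and 2 give, whenever all $x_j/b_j\in[1/2,2]$,
$$\frac{\Gamma_{\bar M}}{\Gamma_S\prod_{j\in M}g(x_j)}\le\prod_{j\in M}C\sqrt n\,|b_j|e^\ell=e^{|M|\ell+o(D_M)}.\tag{17}$$

*Step 1: the normalizing constant.* Restrict the integral defining $\mathcal Z$ to the region where (16) holds. The event $F=\emptyset$ has prior probability at least $1/2$. The law $\mathcal N\{0,(X_S^TX_S)^{-1}\}$ gives probability at least $1/2$ to $\{\|X_S\theta\|^2\le n\}$. Conditioned on that set, it has $E\theta_j=0$ and $E\theta_j^2\le C/n$. By (9) and (10),
$$E\sum_{j\in S}\log g(\omega\bar\beta_j+\theta_j)\ge\sum_{j\in S}\log g(\omega\bar\beta_j)-Ch.$$
Jensen's inequality now gives
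$$\mathcal Z\ge e^{-Ch}\,\Gamma_S\int_{|\omega-1|\le\delta}e^{-J(\bar\beta,\omega)}\prod_{j\in S}g(\omega\bar\beta_j)\,d\omega.\tag{18}$$
We have $J(\bar\beta,\omega)\le C$ when $|\omega-\sqrt{\nu/R_0}|\le n^{-1/2}$. By Lemma 1, the first inequality in (17) with $M=S$, and $\log n=O(\ell)$,
$$\mathcal Z\ge e^{-C(h+q)}n^{-1/2}\,\Gamma_S\prod_{j\in S}g(b_j)\ge e^{-Cq\ell}.\tag{19}$$
These constants do not depend on $K$.

*Step 2: the region $|F|>Kq$.* This is a weighted form of the usual prior mass argument (Castillo et al., 2015; Song and Liang, 2023). Let $L$ be the normal likelihood, and $\hat L$ its maximum over $\beta\in\mathbb R^S$ and $\sigma>0$.

At each parameter value, the expectation of $L/\hat L$ over the data is at most 1. Under (A1)(a), this holds because $\hat L$ is at least the true likelihood. Under (A1)(b), the expectation of $L$ given $(X_S,\varepsilon)$ is a normal likelihood with mean in the column space of $X_S$ and scalar covariance, and so is at most $\hat L$.

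Let $\pi_0$ be the prior density of $\omega$. The functions $e^{-J}$ and $\pi_0(\omega)L/\hat L$ are proportional. Comparing them at the maximizer that defines $\hat L$ shows that $e^{-J}\le C\pi_0(\omega)L/\hat L$. Also $L/\hat L\le(2/\sigma)^n$, so $\sigma^2L/\hat L\le4(1+L/\hat L)$. Therefore
$$W_ue^{-J}\le Cn^2(1+\omega^2)\pi_0(\omega)(1+\|\eta\|^2)(1+L/\hat L).$$
By (P3), the prior probability of $|F|>Kq$ is at most $e^{-\rho Kq\ell}$. By (P1) and the Cauchy–Schwarz inequality, the integral of the right side against $\prod_jg(\eta_j)$ over this region has expectation at most $Cn^2pe^{-\rho Kq\ell/2}$. By Markov's inequality and (19), we can fix $K$ so large that w.h.p.
$$\sup_uE_\Pi(W_u1\{|F|>Kq\})\le e^{-\ell}.$$

*Step 3: the region of a given pair $(M,F)$.* Hold $\omega$, $\eta_M$ and $\eta_N$ fixed. Obtain $\beta^*\in\mathcal B_{M,F}$ from $\beta'$ by minimizing $R$ over the coordinates in $\bar M$. Put $z=\eta_{\bar M}-\omega\beta^*_{\bar M}$, $Q=Q(\beta^*)$ and
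$$\Psi=\prod_{j\in\bar M}g(\eta_j)1\{\beta_j/b_j>\delta\}.$$
We have $J(\beta',\kappa\omega)=J(\beta^*,\kappa\omega)+\kappa^2\|X_{\bar M}z\|^2/2$. For any weight $W\ge0$, (15) and the Cauchy–Schwarz inequality give
$$\int We^{-J}\Psi\,d\eta_{\bar M}\le C\,\Gamma_{\bar M}\,e^{-J(\beta^*,\kappa\omega)}\,\|\Psi\|_{L^2}\|W\|_{L^2}.\tag{20}$$
The norms are taken under $z\sim\mathcal N\{0,(\kappa^2X_{\bar M}^TX_{\bar M})^{-1}\}$, whose covariance is at most $CI/n$. For any fixed $s>0$,
$$\|W_u\|_{L^2}\le Ce^{2|\log\omega|}(1+n\|\beta^*-\bar\beta\|^2)\le C_se^{2|\log\omega|+sQ}.$$
Write $\Delta=D_M-T-25\delta H$, and note that $|D_M-T-16\delta H|\le3H$.

*Case $|\omega-1|\le\delta$.* Since $x-1\ge\log x$,
$$J(\beta^*,\kappa\omega)-J(\bar\beta,\kappa\omega)\ge(\kappa^2\omega^2R_0/\nu)\,\Phi(\beta^*).$$
The factor in parentheses is within $3\delta$ of 1. So (11) gives
$$J(\beta^*,\kappa\omega)\ge J(\bar\beta,\omega)+\Delta+cQ-C.\tag{21}$$

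Let $x_j=\eta_j-\omega\bar\beta_j$ and $\psi_j=(\log g)'(\omega\bar\beta_j)$ for $j\in\bar M$, so that $\|\psi\|^2\le Cnh$. When $\beta_j/b_j>\delta$,
$$\log\{g(\eta_j)/g(\omega\bar\beta_j)\}\le\min\{C,\ \psi_jx_j+Cx_j^2/b_j^2\}.$$
For $\eta_j/b_j\le4$ this follows from Lemma 1 and Taylor's theorem. For $\eta_j/b_j>4$ the left side is at most zero, and the right side is positive once $C$ is large. We claim that, for any fixed $s>0$,
$$\|\Psi\|_{L^2}\le e^{C_sh+sQ}\prod_{j\in\bar M}g(\omega\bar\beta_j).\tag{22}$$

If $\|\beta^*-\bar\beta\|>1$, then $Q\ge n\log2$, and the first term of the minimum suffices because $q=o(n)$. Otherwise $x=\mu+z$, where $\mu=\omega(\beta^*-\bar\beta)_{\bar M}$ satisfies $n\|\mu\|^2\le CQ$. Then
$$\psi^T\mu+C\sum_j\mu_j^2/b_j^2\le C\sqrt{hQ}+CQ/\ell\le C_sh+sQ.$$
The variable $\psi^Tz$ has variance at most $Ch$. The Gaussian vector $(z_j/b_j)$ has a covariance matrix with norm $O(1/\ell)$ and trace at most $Ch$. Hence $E\exp(2\psi^Tz+C\sum_jz_j^2/b_j^2)\le e^{Ch}$, which proves (22).

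*Case $|\omega-1|>\delta$.* With $x=\kappa^2\omega^2R(\beta^*)/\nu$ we have $2\log\omega=\log x-2\Phi(\beta^*)/\nu+o(1)$. So either $|\Phi(\beta^*)|\ge\nu|\log\omega|/4$ or $|\log x|\ge|\log\omega|/2\ge\delta/4$. In both situations
$$|\Phi(\beta^*)|+\tfrac\nu2\varphi(x)\ge cn|\log\omega|.$$
Since $\Phi(\beta^*)\ge-2f\ell$, it follows that $J(\beta^*,\kappa\omega)\ge cn|\log\omega|-4f\ell$. Average this bound and $J\ge\Phi$, with weights $\delta$ and $1-\delta$, and use (11):
$$J(\beta^*,\kappa\omega)\ge\Delta+cQ+cn|\log\omega|.$$
Lemma 1 gives $\Psi\le e^{Cq(1+|\log\omega|)}\prod_{j\in\bar M}g(b_j)$. Since $q=o(n)$,
$$\int_{|\omega-1|>\delta}e^{Cq(1+|\log\omega|)-cn|\log\omega|}\,d\omega\le e^{-cn}.$$

*Step 4: summation.* Insert these bounds into (20), with $s$ small enough that the terms in $Q$ have a nonpositive sum. Integration over $\eta_M$ contributes at most 1. By (P3), integration over $\eta_N$ contributes at most $p^{-f}e^{-\rho f\ell}$. Integrate over $\omega$, divide by (18) in the first case and by the first bound in (19) in the second, and apply (17). The region of $(M,F)$ contributes to $E_\Pi W_u$ at most
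$$p^{-f}\exp\{Ch-\rho f\ell+|M|\ell+o(D_M)-\Delta\}.\tag{23}$$
The part with $|\omega-1|>\delta$ carries an additional factor $e^{-cn}$.

By (A4) and the choice of $\delta$, we have $D_M-|M|\ell+\rho f\ell\ge30\delta H$. If $(M,F)\neq(\emptyset,\emptyset)$, then $H\ge\ell$ and $h=o(H)$. So (23) is at most $p^{-f}e^{T-\delta H}e^{-3\delta\ell}$. By Lemma 3(ii), these terms sum to at most $e^{-3\delta\ell}$.

For $M=F=\emptyset$ we have $\beta^*=\bar\beta$, $z=\theta$ and $\Delta=Q=0$. The part with $|\omega-1|>\delta$ contributes at most $e^{Ch-cn}$. So does the remaining part with $\|X_S\theta\|^2>n$, by (20) with $W=W_u1\{\|X_Sz\|^2>n\}$ and a chi-squared tail bound. Since $h=o(\ell)$ and $\ell=O(n)$, the first assertion follows.

On $\mathcal G$ we have $W_u\le C+Cn(u_S^Tz)^2$. Thus $W=e^{cW_u}1_{\mathcal G}$ has bounded $L^2$ norm for small $c$, and the same calculation gives $E_\Pi W\le e^{Ch}$. Jensen's inequality gives the second assertion. ∎

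**Proof of Theorem 1**

Fix $\delta$ as in Lemma 4. The set $\mathcal G$ is the product of a cube in $\eta_N$ and a convex set in $(\theta,\omega)$. Let $\Pi_0$ be the product law on $\mathcal G$ under which $\eta_N$ has its prior truncated to the cube and $(\theta,\omega)$ has density proportional to $e^{-V}$, where
$$V=J(\bar\beta,\omega)+\tfrac12\|X_S\theta\|^2-\sum_{j\in S}\log g(\theta_j+\omega\bar\beta_j).$$
By (16), $\Pi(\cdot\mid\mathcal G)$ has density $1+O(e^{-\ell})$ with respect to $\Pi_0$.

*First bound in (a).* By Lemma 4, $\Pi\ge(1-\pi_n)\Pi_0$ with $\pi_n=e^{-c\ell}$. Under $\Pi_0$ the vector $\beta_N$ has mean zero. Apply the Cauchy–Schwarz inequality to the positive measure $\Pi-(1-\pi_n)\Pi_0$, which has mass $\pi_n$. For every $u$,
$$(u^T\hat\beta_N)^2\le\pi_nE_\Pi(u^T\beta_N)^2=\pi_n\{u^T\Sigma_{NN}u+(u^T\hat\beta_N)^2\}.$$
Maximizing over $u$ gives $\hat\beta_N^T(\Sigma_{NN})^{-1}\hat\beta_N\le\pi_n/(1-\pi_n)$.

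*Part (b).* Lemma 4 gives $|\hat\beta_j-\bar\beta_j|\le C\sqrt{h/n}=o(b_{\min})$. With Lemma 3(i), this proves the first claim.

On $\mathcal G$ we have $\delta|b_j|/2\le|\eta_j|\le C$ for $j\in S$. By (9), the Hessian form of $V$ in a direction $(x,s)\in\mathbb R^q\times\mathbb R$ is at least
$$\|X_Sx\|^2+R_0s^2-C\sum_{j\in S}(x_j^2/b_j^2+s^2)\ge\{1-o(1)\}\,n(d\|x\|^2+s^2).$$
Let $u\in\mathbb R^S$ be a unit vector, so that $u^T\beta=u^T\bar\beta+u^T\theta/\omega$. Lemma 4 gives $E_{\Pi_0}(u^T\theta)^2\le Ch/n=o(1)$. By (F3),
$$\operatorname{Var}_{\Pi_0}(u^T\beta)\le\{1+o(1)\}E_{\Pi_0}\Big\{\frac1{nd\omega^2}+\frac{(u^T\theta)^2}{n\omega^4}\Big\}\le\frac{1+o(1)}{nd(1-\delta)^2}.$$
Let $m_0=E_{\Pi_0}u^T\beta$, so that $(m_0-u^T\bar\beta)^2\le Ch/n$. Splitting over $\mathcal G$ and $\mathcal G^c$ and using Lemma 4,
$$u^T\Sigma u\le E_\Pi(u^T\beta-m_0)^2\le\{1+o(1)\}\operatorname{Var}_{\Pi_0}(u^T\beta)+Che^{-c\ell}/n.$$
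Since $\delta$ can be taken arbitrarily small, (b) follows.

*Second bound in (a).* For any index $k$, put
$$x=\|X_k\|\eta_k,\qquad y=\frac{X_k^T(\omega Y-X_{-k}\eta_{-k})}{\|X_k\|},\qquad B_k=\frac{\|X_k\|^2v_k}{1+\|X_k\|^2v_k}.$$
Given $(\eta_{-k},\omega,v_k)$, the posterior law of $x$ is $\mathcal N(B_ky,B_k)$. The number $1/(\Sigma^{-1})_{kk}$ is the mean squared error of the best affine predictor of $\beta_k$ from $\beta_{-k}$. It is at least the expected conditional variance, so
$$(\Sigma^{-1})_{kk}\le\|X_k\|^2/E_\Pi(\sigma^2B_k).\tag{24}$$
Since $\hat\beta_k=E_\Pi(\sigma B_ky)/\|X_k\|$, the Cauchy–Schwarz inequality gives $\hat\beta_k^2(\Sigma^{-1})_{kk}\le E_\Pi y^2$.

Given only $(\eta_{-k},\omega)$, the posterior law of $v_k$ is proportional to $(1-B_k)^{1/2}e^{B_ky^2/2}G_n(dv_k)$. By (9) at $x=1$, Markov's inequality and (P2), there is a constant $v_0>0$ such that
$$\int_{v\ge v_0}v^{-1/2}G_n(dv)\ge cg(1)\ge ce^{-\ell}.$$
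For $v_k\ge v_0$ we have $B_k\ge3/4$ and $1-B_k\ge c/(nv_k)$. Therefore
$$\frac{\Pi(B_k\le1/2\mid\eta_{-k},\omega)}{\Pi(B_k>1/2\mid\eta_{-k},\omega)}\le C\sqrt n\,e^{\ell-y^2/8}.\tag{25}$$
If $y^2\ge C\ell$ for a large constant $C$, these odds are at most 1, and then $E_\Pi(x^2\mid\eta_{-k},\omega)\ge y^2/8$. Hence $E_\Pi y^2\le C\ell+8E_\Pi x^2$.

For $k\in N$, Lemma 4 and the bound $|\eta_k|\le t_n$ on $\mathcal G$ give $nE_\Pi(\beta_k^2+\eta_k^2)\le e^{-c\ell}$. So $E_\Pi y^2\le C\ell$ and $n\hat\beta_k^2\le e^{-c\ell}$. It follows that $n\hat\beta_k^4(\Sigma^{-1})_{kk}\le C\ell e^{-c\ell}$, uniformly in $k\in N$. ∎

We record one more consequence. The posterior law of $v_j$ given $(\eta,\omega)$ is its prior law given $\eta_j$. So by (9), for $j\in S$,
$$E_\Pi\{(1-B_j)1_{\mathcal G}\}\le C/(nb_j^2)\to0.\tag{26}$$

**Proof of Theorem 2**

Take $c_1=c_0/2$, and let $\Lambda=\hat\beta_N^T(\Sigma_{NN})^{-1}\hat\beta_N$. By Theorem 1, w.h.p. every $r$ in (7) satisfies
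$$2\Lambda\le r<\min_{j\in S}\hat\beta_j^2/\Sigma_{jj}.$$
Every $\beta\in\mathcal C(r)$ has $|\beta_j-\hat\beta_j|\le\sqrt{r\Sigma_{jj}}$. Hence $\operatorname{sign}\beta_j=\operatorname{sign}\hat\beta_j=\operatorname{sign}b_j$ for $j\in S$. On $\mathcal C(r)$, the objective in (3) therefore equals
$$\mathcal O(\beta)=w^T\beta_S+\sum_{k\in N}|\beta_k|/\hat\beta_k^2,\qquad w_j=\operatorname{sign}(b_j)/\hat\beta_j^2.$$
By Theorem 1(b),
$$w^T\Sigma_{SS}w\le\frac Cn\sum_{j\in S}b_j^{-4}\le\frac{Ch}{b_{\min}^2}=o(n).$$

We exhibit a primal-dual witness, in the manner of Wainwright (2009). Let $\Sigma_*=\Sigma_{SS}-\Sigma_{SN}(\Sigma_{NN})^{-1}\Sigma_{NS}$ and $t=\{(r-\Lambda)/w^T\Sigma_*w\}^{1/2}$. Define
$$y_S=tw,\qquad y_N=(\Sigma_{NN})^{-1}(\hat\beta_N-t\Sigma_{NS}w),\qquad\beta^\circ=\hat\beta-\Sigma y.$$
Then $\beta^\circ_N=0$ and $y^T\Sigma y=t^2w^T\Sigma_*w+\Lambda=r$, so $\beta^\circ\in\mathcal C(r)$. This already shows that the sparsest points of $\mathcal C(r)$ have support $S$.

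We have $y_k^2\le r(\Sigma^{-1})_{kk}$ and $t^2\ge r/(2w^T\Sigma_{SS}w)$. For $k\in N$, Theorem 1(a) then gives
$$y_k^2\hat\beta_k^4/t^2\le2\,w^T\Sigma_{SS}w\ \hat\beta_k^4(\Sigma^{-1})_{kk}\le1,$$
and this bound does not involve $r$. Thus for every $\beta\in\mathcal C(r)$,
$$t\,\mathcal O(\beta)\ge y^T\beta\ge y^T\hat\beta-r=y^T\beta^\circ=t\,\mathcal O(\beta^\circ).$$
The second inequality is Cauchy–Schwarz, with equality only at $\beta=\beta^\circ$. So $\beta^\circ$ is the unique solution of (3), and it has the signs of $b$. ∎

**Proof of Theorem 3**

Let $y=\Sigma^{-1/2}(\beta-\hat\beta)$, so that $E_\Pi yy^T=I$. Let $P$ project onto $\Sigma^{-1/2}(\mathbb R^S+\mathbb R\hat\beta)$. Then $E_\Pi\|Py\|^2\le q+1$. By (24) and (25), $(\Sigma^{-1})_{kk}\le Cn^{3/2}e^\ell$ for all $k$. On $\mathcal G$ we therefore have
$$\|(I-P)y\|\le\sum_{k\in N}|\beta_k|\sqrt{(\Sigma^{-1})_{kk}}\le Cpt_nn^{3/4}e^{\ell/2}\le1.$$
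Markov's inequality gives $\Pi\{\|y\|^2>1+2(q+1)/\alpha\}\le\alpha/2+o(1)$. So w.h.p. $r_\alpha\le1+2(q+1)/\alpha=o(nb_{\min}^2)$.

For the lower limit, fix $j\in S$. On $\mathcal C(r)$ we have $|\beta_j-\hat\beta_j|\le C\sqrt{r/n}$. Given $(\eta_{-j},\omega,v_j)$, the coefficient $\beta_j$ is normal with variance $\sigma^2B_j/\|X_j\|^2$. By (26), this variance is at least $c/n$ with posterior probability tending to one. Hence $\Pi\{\mathcal C(r)\}\le C\sqrt r+o(1)$, and w.h.p. $r_\alpha$ exceeds a positive constant. ∎

**Proof of Corollary 1**

For the DL prior and $x>0$, a change of variable in the gamma mixture gives
$$g(x)=\frac{2^{-a-1}}{\Gamma(a)}\,x^{a-1}\int_0^\infty t^{a-2}e^{-1/t-xt/2}\,dt.$$
For $x\le1$ and $a\le1/4$, the integral lies between two positive constants. So $g(x)\asymp ax^{a-1}$ uniformly on $(0,1]$. Also $E\eta_1^4=O(a)$. This gives (P1). It gives (P2) as well, since $a\log n\to0$.

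Moreover $\Pr(|\eta_1|>t_n)\le Ca\log(1/t_n)\le C\ell e^{-\ell}$ and $\log p\le\ell/(1+s)$. Hence (P3) holds for any $\rho<s/(1+s)$.

For the normal-gamma prior,
$$g(x)=\frac{2^{-a}}{\sqrt{2\pi}\,\Gamma(a)}\,x^{2a-1}\int_0^\infty t^{a-3/2}e^{-1/(2t)-x^2t/2}\,dt\asymp ax^{2a-1}$$
on $(0,1]$, and the same argument applies. ∎

**Proof of Theorem 4**

(a) By Corollary 1, the prior has index $\ell=(1+\epsilon/2)\log p$. The condition on $n$ says that $D_M\ge(1+\epsilon)|M|\log p$ for all $M$. So (A4) holds with a smaller margin, and Theorem 2 applies.

(b) Choose a nonempty $M$ with $D_M\le(1-\epsilon)m\log p$, where $m=|M|$, and put $s=d\|b_M\|^2$. By the Cauchy–Schwarz inequality and (A3), $m^2\le(s/d)\,n\log p$. Since $s\le(2D_M/n)e^{2D_M/n}$, it follows that
$$m\le C(\log p)^2p^{2q/n}=p^{o(1)}.$$

Keep $b_{S\setminus M}$ in place, and move the $m$ entries of $b_M$, in order, to an arbitrary $m$-subset of $M\cup N$. This gives laws $P_1,\dots,P_k$ of $(X,Y)$ whose coefficient vectors have distinct supports. Their number satisfies $k\ge\{p/(2m)\}^m=p^{\{1-o(1)\}m}$.

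Let $P_*$ be the law under which $X$ has the same distribution and $Y'=Y-Xb_{S\setminus M}$ is $\mathcal N\{0,(1+s)I\}$, independent of $X$. Under $P_i$,
$$\log\frac{dP_i}{dP_*}=D_M+\frac12\Big(\frac{\|Y'\|^2}{1+s}-\|\varepsilon\|^2\Big).$$
This has mean $D_M$ and variance $ns/(1+s)\le2D_M$.

Let $x=(1-\epsilon/2)m\log p$, and let $A_i$ be the event that the rule returns the $i$th support. The events $A_i$ are disjoint, so by Chebyshev's inequality
$$\frac1k\sum_iP_i(A_i)\le\max_iP_i\Big(\log\frac{dP_i}{dP_*}>x\Big)+\frac{e^x}k\le\frac8{\epsilon^2m\log p}+\frac{e^x}k\to0.\qquad∎$$

**Proof of Theorem 5**

By Theorem 2, w.h.p. $\mathcal C(1)$ contains a point $\beta^\circ$ supported on $\{1\}$. By Theorem 1(b), $\beta_1^\circ=\{1+o_P(1)\}b_1$. By (24) and (26), with $\delta$ arbitrarily small, $(\Sigma^{-1})_{11}\le\{1+o_P(1)\}nd$. Hence
$$\|\Sigma^{-1/2}\hat\beta\|\le1+|\beta_1^\circ|\sqrt{(\Sigma^{-1})_{11}}\le\{1+o_P(1)\}\sqrt{nd}\,|b_1|.$$
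So w.h.p. $0\in\mathcal C(r)$ for all $r\ge(1+\epsilon')ndb_1^2$, and $0$ is then the unique solution of (3). ∎
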